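\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\AAA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sim}{{\rm Sim}}
\newcommand{\Dec}{{\rm Dec}}
\DeclareMathOperator{\error}{error}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Protecting the Deleted in Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kohen, Nissim and Stemmer proposed a security definition for machine unlearning that protects the users who stay and tolerates leakage about the users who leave. For sums, this concession removes a polylogarithmic factor from the error of differential privacy under continual observation. We determine how much it can save in general. Consider tasks that have undeleted-safe algorithms for $k$ deletions, with a differentially private initial release and error $O(1/\eps)$. We show that protecting the deleted users as well costs error $\tilde\Theta(k^{1/3})$ in the worst case, and $\tilde\Theta(k^{1/5})$ for one-dimensional tasks. Our bounds are tight in every dimension. The lower bounds come from a stateless algorithm that uses deleted records as public data. The upper bounds come from a generic transformation of undeleted-safe algorithms into algorithms that protect everyone. We also show that the interests of the two groups can conflict: for some tasks the undeleted can be protected, but every accurate algorithm that does so exposes a deleted user through answers published {\em after} she has left.
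\end{abstract}

\section{Introduction}

Data protection laws allow people to withdraw their data from the systems that use it. {\em Machine unlearning}, starting with \citet{CY15}, studies how to honor such requests. A curator holds a dataset $D$ and publishes an answer, such as a model or a statistic. It then receives $k$ deletion requests, and after each one it publishes an answer for the data that remains.

These updates put two groups at risk. A user who leaves can be exposed by a comparison of the answers before and after her request. \citet{CKNS26} showed that the users who stay can be exposed too, and introduced {\em undeleted-safety} to prevent this. An algorithm is undeleted-safe if its updates can be simulated from its initial release and the deleted records. If the initial release is differentially private (DP), then the users who stay keep this guarantee. The users who leave are promised nothing.

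\paragraph{What is gained by giving up on the deleted?} The alternative is to protect everyone, by requiring DP under continual observation \citep{DNPR10,CSS11}. \citet{CKNS26} compare the two options for sums. Publishing one noisy sum and subtracting the deleted values gives error $O(1/\eps)$, while continual observation requires error $\Omega(\log k)$ \citep{CLNSS24}. Their general recipe also subtracts deleted records from noisy linear statistics. Such statistics can be maintained for everyone with polylogarithmic overhead \citep{DNPR10,QY25}, and to our knowledge no larger gap was known for any task.

This leaves open a basic question about the definition. If the overhead were always polylogarithmic, then a curator who offers DP to the users who stay would have little reason to deny it to those who leave. How large can the overhead be?

\subsection{Our contributions}

We describe a task by an error function that changes by at most $1$ when one record changes. The task is {\em $p$-dimensional} if an answer consists of $p$ numbers and the answers of error at most $a$ always form a box. Sums and medians are one-dimensional.

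\paragraph{The worst-case price.} We answer the question up to logarithmic factors.

\begin{theorem}[informal]\label{thm:informal}
Consider $p$-dimensional tasks that, for every $\eps$, have an undeleted-safe algorithm with an $(\eps,\delta)$-DP initial release and error $1/\eps$. Let
$$\Phi=\min\left\{(kp)^{1/5},\;k^{1/3}\right\}.$$
\begin{enumerate}
\item[(1)] For some such task, every algorithm that protects all users with $\eps=1$ has error $\tilde\Omega(\Phi)$. This holds even if the order of deletions is public and fixed in advance.
\item[(2)] For every such task, some algorithm protects all users with $\eps=1$ and has error $\tilde O(\Phi)$.
\end{enumerate}
\end{theorem}

The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:upper}. They also match in their dependence on $\eps$ and on the error of the undeleted-safe algorithm. Error $\tilde O(k^{1/3})$ is what one obtains by periodically running a one-shot DP algorithm from scratch. So in high dimension the gap is as large as it could be: deletions cost nothing if only the undeleted are protected, and nothing beats recomputation if everyone is. In low dimension, undeleted-safety always yields a polynomial improvement over the recomputation bound for {\em all} users.

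The exponent $1/5$ has a simple explanation. For error $\rho$, the answer must be refreshed every $\rho$ deletions, and by composition each user can take part in about $\rho^2$ private computations. Recomputation therefore survives $\rho^3$ deletions. Our transformation spends each user's budget twice. The current users pay for $\rho^2$ initial releases. Each of these is updated $\rho^2$ times, and the updates are paid for only by the users who left since that release. This survives $\rho^5$ deletions. Item~(1) shows that no general method does better.

\paragraph{Protecting the undeleted can force exposure of the deleted.} The attack of \citet{CKNS26} shows that perfectly forgetting the users who leave can expose the users who stay. We prove a statement in the opposite direction.

\begin{theorem}[informal]\label{thm:informal2}
There is a one-dimensional task with the following properties. It can be solved accurately with DP for the undeleted. But for every accurate algorithm that provides DP for the undeleted, there is a deleted user whose privacy loss is $\Omega(k^{1/6})$, counting only answers published after her deletion.
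\end{theorem}

This is not a differencing attack. Under perfect retraining, those answers would not depend on her record at all. The formal statement is Theorem~\ref{thm:expose}.

\paragraph{Other forms of the separation.} A polynomial gap also holds for the plain absolute error of one real-valued function of sensitivity $1$, where we obtain $O(1/\eps)$ versus $\tilde\Omega(k^{1/9})$ (Theorem~\ref{thm:abs}). Our main construction assigns roles to users by their identifiers. Appendix~\ref{sec:anon} gives the optimal $\tilde\Omega(k^{1/3})$ gap for a task that depends only on the multiset of records.

\subsection{A survey of prior work}

\paragraph{Separations in continual settings.} \citet{JRSS23} showed a cube-root gap between one-shot DP and continual observation, and analyzed periodic recomputation. As \citet{CKNS26} point out, their attacks also compromise undeleted records, so they do not separate the two notions studied here. \citet{KKMNS26} combine continual DP with {\em retroactivity}, which asks that future answers be distributed as if all deleted records had never existed. \citet{CDK26} showed that this added requirement can raise the error from polylogarithmic to $\Omega(k^{1/18})$ over $k$ steps. Their task is easy under continual DP, so no individual needs to be exposed. Their separation places a stronger notion above continual DP, and ours places a weaker one below it. Guarantees that weaken with the age of a record were studied for counting by \citet{BFMNT13} and \citet{AHPSU24}.

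\paragraph{Techniques that we build on.} It is well known that public data can help private algorithms \citep{BNS13,BCMNUW20}. Our attack uses the fingerprinting method \citep{BUV14,DSSUV15}, in the form of \citet{BSU17}. Splitting the fingerprinting score between two populations appears in lower bounds for learning with public data \citep{UMBGA24}. Our transformation uses the privacy wrapper of \citet{LRSS25}, which builds on \citet{FDY22}. The new ingredients are a statistic for which deleted records can serve as public data from {\em every} initial dataset and in {\em every} order of deletions, and the two-level transformation that matches it.

\section{Definitions}\label{sec:defs}

Fix a finite domain $X$, a number of users $n$, and a horizon $k\ge2$. A {\em dataset} is a vector $D\in(X\cup\{\bot\})^n$, where $\bot$ marks an absent user. We identify $D$ with its set of records $\{(i,x_i):x_i\neq\bot\}$ and write $\supp(D)$ for the set of present users. Two datasets are {\em neighbors} if they differ in at most one entry. Sensitivity and DP refer to this relation.

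An algorithm receives $D$ and publishes an {\em initial release} $\sigma$, which contains an answer $z_0$ and possibly a summary of $D$. It then receives up to $k$ requests, each naming a new user, and publishes an answer $z_t$ after request $t$. We write $D_t$ for the dataset at that time.

\begin{definition}[Tasks and error]
A {\em task} consists of a finite set $Z$ and a function $\error_D(z)\ge0$ that has sensitivity at most $1$ in $D$ for every $z\in Z$. It is {\em $p$-dimensional} if $Z=I^p$ for some $I\subset\R$, and every nonempty set $\{z:\error_D(z)\le a\}$ is a {\em box}, that is, a product of intervals of $I$. An algorithm {\em has error $a$} if for every initial dataset, with probability at least $19/20$, we have $\error_{D_t}(z_t)\le a$ for all $t$. The requests may be chosen adaptively by an attacker who knows $D$ and sees all releases.
\end{definition}

Accuracy under adaptive requests is also the requirement in the batch queries problem of \citet{CKNS26}. Our lower bounds use only one fixed request sequence.

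\begin{definition}[Protecting the undeleted]\label{def:safe}
Algorithm $\AAA$ is {\em $(\eps,\delta)$-safe} if its initial release $\AAA(D)$ is $(\eps,\delta)$-DP, and there is a simulator $\Sim$ with the following property. For every $D$ and all distinct records $y_1,\dots,y_t\in D$ with $t\le k$, the output $\Sim(\AAA(D),y_1,\dots,y_t)$ is distributed exactly as the transcript $(\sigma,z_1,\dots,z_t)$ obtained by deleting these records.

For $\alpha\ge1$ and $\delta_0\in(0,1/2)$, a task is {\em $(\alpha,\delta_0)$-easy} if for every $\eps_0\in(0,1]$ it has an $(\eps_0,\delta_0)$-safe algorithm with error $\alpha/\eps_0$.
\end{definition}

The simulation condition is the non-adaptive variant of $k$-undeleted-safety, with perfect simulation. The safe algorithms that we construct are {\em stateless}: each answer is a function of $\sigma$ and the deleted records. They therefore also satisfy the strongest, dynamic adaptive, variant \citep[Section~4]{CKNS26}.

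For the next definition, we also allow blank requests and requests naming absent users. Neither changes the dataset.

\begin{definition}[Protecting everyone]\label{def:full}
Two inputs, each consisting of a dataset and a request sequence, are {\em adjacent} if they become equal after one user's record is erased and her request, if any, is made blank. An algorithm is {\em $(\eps,\delta)$-fully private} if its transcripts on adjacent inputs are $(\eps,\delta)$-indistinguishable.
\end{definition}

Our bounds are stated in terms of
\begin{equation}\label{eq:phi}
\Phi=\min\left\{\left(\frac{kp\alpha^2}{\eps^4}\right)^{1/5},\left(\frac{k\alpha^2}{\eps^2}\right)^{1/3}\right\}
\qquad\text{and}\qquad
K(\rho)=\left(\frac{\eps\rho}{\alpha}\right)^2\cdot\rho\cdot\max\left\{1,\frac{(\eps\rho)^2}{p}\right\}.
\end{equation}
The function $K$ is increasing, $K(\Phi)=k$, and $K(c\rho)\le c^3K(\rho)$ for $0<c\le1$.

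\paragraph{Tools.} We use the following known results, for $\eps\le1$ and $\beta,\delta\le1/2$.
\begin{enumerate}
\item[(T1)] {\em Tree mechanism} \citep{DNPR10,CSS11}. All prefix sums of $n$ bits can be released with $\eps$-DP and, with probability $1-\beta$, error $O(\log^3(n/\beta)/\eps)$.
\item[(T2)] {\em AboveThreshold} \citep[see][]{DR14}. Given a threshold $\tau$ and functions $g_1,\dots,g_m$ of sensitivity $\Delta$, an $\eps$-DP algorithm returns $J\in[m+1]$ such that, with probability $1-\beta$, we have $g_j\le\tau+\gamma$ for all $j<J$, and $g_J\ge\tau-\gamma$ if $J\le m$. Here $\gamma=O(\Delta\log(m/\beta)/\eps)$.
\item[(T3)] {\em Gaussian mechanism} \citep[see][]{DR14}. A vector in $\R^d$ of $\ell_2$-sensitivity $\Delta$ can be released with $(\eps,\delta)$-DP and, with probability $1-\beta$, $\ell_\infty$ error $O(\Delta\sqrt{\log(1/\delta)\log(d/\beta)}/\eps)$.
\item[(T4)] {\em Composition} \citep{KOV15}. If $\delta'\le1/e$ and $\sum_j\eps_j^2\le\eps^2/(8\ln(1/\delta'))$, then an adaptive composition of $(\eps_j,\delta_j)$-DP steps is $(\eps,\delta'+\sum_j\delta_j)$-DP.
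\item[(T5)] {\em Privacy wrapper} \citep[Theorem~3.1]{LRSS25}. Let $F$ be {\em any} function from datasets to a finite set $I\subset\R$. There is an $\eps$-DP algorithm that, on input $Y$, with probability $1-\beta$ returns an element of $I$ between the minimum and the maximum of $\{F(Y'):Y'\subseteq Y,\ |Y\setminus Y'|\le\lambda\}$. Here $\lambda=O(\log(|I|/\beta)/\eps)$.\footnote{The original statement is for adding or removing a record. Halving $\eps$ covers replacements.}
\end{enumerate}

\section{An attack on the deleted}\label{sec:attack}

We begin with the idea. A large {\em core} of users holds $m$ rows of $d$ attributes each. As deletions proceed, the curator must report the core's average of each attribute in turn. The core is large enough to release one row privately, but not all $m$ rows. For each row $j$ there is also a small {\em cohort} whose averages on that row agree with the core's. A cohort is too small to release its row privately. However, cohort $j$ leaves just before row $j$ is due. An undeleted-safe algorithm can then read row $j$ off the deleted records, while a fully private algorithm can afford neither source.

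This describes one kind of dataset and one order of deletions, and we need an algorithm that works for all of them. We cannot make the answer vanish when cohort $j$ disagrees with the core, because that cohort is gone by the time row $j$ is due. Instead, the answer vanishes when any {\em later} cohort disagrees. Consider the last cohort $j^*$ that disagrees. Before row $j^*$ the answers are zero, and after row $j^*$ they can be read off the deleted records. So the core pays for one row only.

\subsection{The cohort statistic}\label{sec:stat}

Fix $\alpha\ge1$ and $\delta_0\in(0,1/2)$, and let $\Lambda=C_0\log^3(k/\delta_0)$ for a large absolute constant $C_0$. The construction has an amplitude $\rho\ge1$, a tolerance $\eta$ with $1/\eta\ge100$ an integer, and positive integers $h,q,T,m,n_0$. Put
$$r=h/\eta^2,\qquad d=Tq,\qquad n=n_0+m(r+2hT).$$
We call the parameters {\em admissible} if
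\begin{equation}\label{eq:adm}
h\ge3\Lambda\rho,\qquad n_0\ge\max\{r,\;h\sqrt d/\alpha\},\qquad n\le k,\qquad d\le k^3.
\end{equation}

\paragraph{Users and records.} Split $[n]$ into consecutive intervals, in the order
$$B_1,\;H_{1,1},\dots,H_{1,T},\quad B_2,\;H_{2,1},\dots,H_{2,T},\quad\dots,\quad B_m,\;H_{m,1},\dots,H_{m,T},\quad R.$$
Each cohort $B_j$ has $r$ users, and the core $R$ has $n_0$ users. Each group $H_{j,l}$ has $2h$ users, who serve only as a clock. A {\em stage} is a pair $s=(j,l)\in[m]\times[T]$, and $U_s$ is the set of users that come after $H_{j,l}$. Thus $U_s$ contains $R$ and $B_{j+1},\dots,B_m$, and is disjoint from $B_j$.

The domain is $X=\{\pm1\}^{m\times d}$, and $x[j]$ denotes row $j$ of $x$. We view a row as $T$ consecutive {\em chunks} of length $q$. Define
$$c_j(D)=\frac1{n_0}\sum_{i\in R\cap\supp(D)}x_i[j],\qquad b_j(D)=\frac1r\sum_{i\in B_j\cap\supp(D)}x_i[j],$$
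and let $c_{j,l}(D)$ be chunk $l$ of $c_j(D)$.

\paragraph{The statistic.} Let $v_j(D)=\max_{j'>j}\|b_{j'}(D)-c_{j'}(D)\|_\infty$, with $v_m=0$. Define the weights
$$w_s(D)=\max\left\{0,\;1-\frac{|\supp(D)\triangle U_s|}{h}\right\},\qquad g_j(D)=\clip_{[0,1]}\left(2-\frac{v_j(D)}{\eta}\right).$$
The first tests whether the dataset is near stage $s$. The second tests whether all cohorts after $j$ agree with the core. The {\em cohort statistic} is
$$f(D)=\rho\sum_{s=(j,l)}w_s(D)\,g_j(D)\,c_{j,l}(D).$$

\begin{lemma}\label{lem:sens}
For admissible parameters, at most one weight $w_s(D)$ is nonzero, $f(D)\in[-\rho,\rho]^q$, and $f$ has $\ell_\infty$-sensitivity at most $1$. Moreover, $g_1\le\dots\le g_m$, and each $g_j$ has sensitivity at most $2\eta/h$.
\end{lemma}

\begin{proof}
Let $D,D'$ be equal or neighbors. If $w_s(D)>0$ and $w_{s'}(D')>0$, then $|U_s\triangle U_{s'}|\le2(h-1)+1<2h$, which forces $s=s'$. So a single term of the sum accounts for both $f(D)$ and $f(D')$. Each user belongs to one group and $n_0\ge r$, so $v_j$ has sensitivity at most $2/r$, and $g_j$ at most $2/(r\eta)=2\eta/h$. The three factors of the term are bounded by $1$. Hence $f$ changes by at most $\rho(1/h+2\eta/h+2/n_0)\le1$. Finally, $v_j$ is nonincreasing in $j$.
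\end{proof}

\subsection{The tracing attack}

Consider the following experiment. Draw $\theta\in[-1,1]^{m\times d}$ uniformly. Given $\theta$, each of $n_0$ core users receives a matrix of independent signs with mean $\theta$. Each of the $r$ users of cohort $j$ receives a row of independent signs with mean $\theta[j]$. A randomized function $\hat\theta\in[-1,1]^{m\times d}$ of these records is a {\em good estimator} if
$$\frac1{md}\sum_{a\in[m]\times[d]}\E\,|\hat\theta_a-\theta_a|\le\frac14.$$

\begin{lemma}\label{lem:trace}
Let $\eps\le1$, $n_0\ge r$, $\delta\le1/(100n_0)$ and $\sqrt{md}\ge50\eps n_0$. Let $\hat\theta$ be a good estimator that is $(\eps,\delta)$-DP in the record of every core user. Then there are an index $j$ and a user $i$ of cohort $j$ such that:
\begin{enumerate}
\item[(a)] If $\sqrt d\ge50\eps r$, then $\hat\theta[j]$ is not $(\eps,\delta)$-DP in the record of user $i$.
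\item[(b)] If $\hat\theta[j]$ is $(\eps',\delta)$-DP in the record of user $i$, then $\eps'\ge d/(1152r^2)-\ln(100r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_i$ be the set of entries held by user $i$. It has size $md$ for a core user and $d$ for a cohort user. Her {\em score} is $S_i=\sum_{a\in A_i}\hat\theta_a(x_{i,a}-\theta_a)$, and $|S_i|\le2|A_i|$.

{\em The total score is large.} Fix an entry $a$ and let $G(u)=\E[\hat\theta_a\mid\theta_a=u]$, which is a polynomial in $u$. A sign $x$ with mean $u$ has probability $(1+ux)/2$, whose logarithmic derivative is $(x-u)/(1-u^2)$. Therefore
$$(1-u^2)G'(u)=\E\Big[\hat\theta_a\sum_{i:\,a\in A_i}(x_{i,a}-u)\;\Big|\;\theta_a=u\Big].$$
By integration by parts, the average of the left side over $u\in[-1,1]$ is $2\E[\theta_a\hat\theta_a]\ge2(1/3-\E|\hat\theta_a-\theta_a|)$. Summing over $a$ gives $\sum_i\E S_i\ge md/6$.

{\em A protected user has a small score.} Let $\hat\theta'$ be the output when the record of user $i$ is replaced by a fresh sample given $\theta$. Let $S_i'=\sum_{a\in A_i}\hat\theta'_a(x_{i,a}-\theta_a)$, where $x_i$ is still the original record. Given $\theta$ and $\hat\theta'$, this is a sum of independent centered terms, each ranging over an interval of length at most $2$. So $\E S_i'=0$ and $\E (S_i')^2\le|A_i|$. The positive and negative parts of $S_i'$ thus have a common expectation $\mu\le\sqrt{|A_i|}/2$.

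Suppose that the entries of $\hat\theta$ in $A_i$ are $(\eps,\delta)$-DP in her record. Condition on $\theta$ and on all records, including the fresh one. Apply DP to the tail events of the score, integrate, and remove the conditioning. This gives $\E S_i^+\le e^\eps\mu+2\delta|A_i|$ and $\E S_i^-\ge e^{-\eps}\mu-2\delta|A_i|$. Hence
\begin{equation}\label{eq:score}
\E S_i\le2\eps\sqrt{|A_i|}+4\delta|A_i|.
\end{equation}

{\em Conclusion.} By~\eqref{eq:score}, the core contributes at most $n_0(2\eps\sqrt{md}+4\delta md)\le0.08\,md$. The $mr$ cohort users therefore contribute at least $md/12$, and one of them has $\E S_i\ge d/(12r)$. Her score involves only row $j$ of $\hat\theta$, where $j$ is her cohort.

In case~(a), privacy would give $\E S_i\le0.08\,d/r$ by~\eqref{eq:score}, a contradiction. For~(b), the bound $S_i\le2d$ gives $\Pr[S_i>d/(24r)]\ge1/(48r)$. Hoeffding's inequality gives $\Pr[S'_i>d/(24r)]\le\exp(-d/(1152r^2))$. So $\exp(\eps'-d/(1152r^2))\ge1/(48r)-\delta\ge1/(100r)$.
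\end{proof}

\begin{lemma}\label{lem:reduce}
Fix admissible parameters, and delete the users $1,2,\dots,n-n_0$ in this order. Suppose that for every initial dataset, with probability at least $19/20$, an algorithm's answers satisfy $\|z_t-f(D_t)\|_\infty\le\rho/8$ for all $t$. Then its answers yield a good estimator $\hat\theta$, in which row $j$ uses only answers published after all of $B_j$ was deleted.
\end{lemma}

\begin{proof}
Form a dataset with all $n$ users present from the records of the experiment, and set all unspecified entries to $1$. Let chunk $l$ of $\hat\theta[j]$ be the answer published when the set of present users is $U_{j,l}$, divided by $\rho$ and clipped to $[-1,1]^q$.

By Hoeffding's inequality, every $b_j$ and $c_j$ of the initial dataset is within $\eta/2$ of $\theta[j]$ in $\ell_\infty$, except with probability $4md\,e^{-r\eta^2/8}\le4k^4e^{-h/8}\le1/200$. On this event, at stage $s=(j,l)$ we have $w_s=g_j=1$ and $f=\rho\,c_{j,l}$. So for every entry $a$,
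$$\E|\hat\theta_a-\theta_a|\le\frac18+\frac\eta2+2\left(\frac1{20}+\frac1{200}\right)\le\frac14.\qedhere$$
\end{proof}

\section{Algorithms}

\subsection{An undeleted-safe algorithm for the cohort statistic}

\begin{theorem}\label{thm:safe}
Fix admissible parameters and $\eps_0\in(0,1]$. There are an $(\eps_0,\delta_0)$-DP summary $\sigma$ and a deterministic function $\Dec$, with values in $[-\rho,\rho]^q$, such that for every dataset $D$, with probability at least $19/20$,
$$\|\Dec(\sigma,Y)-f(D\setminus Y)\|_\infty\le6\eta\rho+\alpha/\eps_0\qquad\text{for all }Y\subseteq D.$$
In particular, publishing $\sigma$ and answering with $\Dec$ is stateless and $(\eps_0,\delta_0)$-safe.
\end{theorem}

\begin{proof}
Let $\gamma=\Lambda\alpha/(\eps_0h)$, so that $3\rho\gamma\le\alpha/\eps_0$. The summary has three parts. Each uses privacy parameter $\eps_0/3$ and fails with probability at most $1/60$, and only the third uses $\delta_0$. By~\eqref{eq:adm}, the numbers $n,m,d$ and $1/\eta$ are at most $k^3$, so $\Lambda$ absorbs all logarithms and constants below.

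\begin{enumerate}
\item {\bf The clock.} By (T1), release the counts $P_D(i)=|\supp(D)\cap[i]|$ for all $i\in[n]$, with error at most $\gamma h/3$.

\item {\bf The agreement weights.} For each threshold $\tau\in\{\eta,2\eta,\dots,1\}$, run (T2) on $g_1,\dots,g_m$ with privacy parameter $\eta\eps_0/3$, obtaining $J_\tau$. The sensitivity is $2\eta/h$, so all runs have accuracy $\gamma$. Let $\hat g_j$ be the largest $\tau$ with $J_\tau\le j$, or $0$ if there is none. Then
\begin{equation}\label{eq:g}
\hat g_j-\gamma\le g_j(D)\le\hat g_j+\eta+\gamma.
\end{equation}
The first inequality holds because $g_j$ is nondecreasing in $j$. The second holds because either $\hat g_j=1$, or the run with threshold $\hat g_j+\eta$ has not stopped by step $j$.

\item {\bf One row of the core.} Let $j^*$ be the smallest $j$ with $\hat g_j>\gamma$, or $m$ if there is none. The vector $c_{j^*}$ has $\ell_2$-sensitivity $2\sqrt d/n_0\le2\alpha/h$. By (T3), release $\hat c$ with $\|\hat c-c_{j^*}(D)\|_\infty\le\gamma$.
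\end{enumerate}

Privacy follows by basic composition. Assume from now on that no part fails. If $j^*<m$, then $g_{j^*}(D)>0$ by~\eqref{eq:g}. So in all cases,
\begin{equation}\label{eq:agree}
\|b_j(D)-c_j(D)\|_\infty<2\eta\qquad\text{for every }j>j^*.
\end{equation}

{\em Decoding.} Fix $Y\subseteq D$ and let $D'=D\setminus Y$. If $U_s=\{i+1,\dots,n\}$, then
$$|\supp(D')\triangle U_s|=2P_{D'}(i)-P_{D'}(n)+n-i,\qquad\text{where }P_{D'}=P_D-P_Y.$$
From part~1 and $Y$, the decoder thus obtains $\hat w_s\in[0,1]$ with $|\hat w_s-w_s(D')|\le\gamma$ for all $s$. It picks a stage $s=(j,l)$ maximizing $\hat w_s$. It lets $\tilde c$ be chunk $l$, clipped to $[-1,1]^q$, of
$$\begin{cases}0&\text{if }j<j^*,\\ \hat c&\text{if }j=j^*,\\ b_j(Y)&\text{if }j>j^*,\end{cases}$$
and outputs $\rho\,\hat w_s\,\hat g_j\,\tilde c$.

{\em Accuracy.} Suppose first that $w_s(D')=0$. Then $\hat w_s\le\gamma$, and by maximality $w_{s'}(D')\le2\gamma$ for every $s'$. The output has norm at most $\rho\gamma$ and $f(D')$ has norm at most $2\rho\gamma$, so the error is at most $3\rho\gamma$.

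Now suppose that $w_s(D')>0$, so that $f(D')=\rho\,w_s(D')g_j(D')c_{j,l}(D')$. Fewer than $h$ users of $U_s$ were deleted, and fewer than $h$ users of $B_j$ remain. Both $g_j$ and $c_j$ depend only on users in $U_s$. Therefore
$$|g_j(D')-g_j(D)|\le2\eta,\qquad\|c_j(D')-c_j(D)\|_\infty\le\eta^2,\qquad\|b_j(Y)-b_j(D)\|_\infty\le\eta^2.$$
With~\eqref{eq:g}, this gives $|\hat g_j-g_j(D')|\le3\eta+\gamma$.

If $j<j^*$, then $\hat g_j\le\gamma$ and the output is $0$, so the error is at most $\rho(3\eta+2\gamma)$. If $j\ge j^*$, then part~3 or~\eqref{eq:agree} gives
$$\|\tilde c-c_{j,l}(D')\|_\infty\le\max\{\gamma+\eta^2,\;2\eta+2\eta^2\}\le3\eta+\gamma.$$
All factors are bounded by $1$, so their errors add, and the total is at most $\rho(6\eta+3\gamma)$.
\end{proof}

This algorithm runs in polynomial time. It departs from the recipe of \citet{CKNS26} in two ways. The statistic that it releases is chosen from the data, and the deleted records are used to estimate quantities that the summary does not contain.

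\subsection{A recipe for protecting everyone}

We now show how to protect all users in any easy task.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds for all $\eps\in(0,1]$, $\delta\in(0,1/2)$ and $\delta_0\le\delta/(Ck^2)$. Every $p$-dimensional $(\alpha,\delta_0)$-easy task has an $(\eps,\delta)$-fully private algorithm with error
$$O\left(\left(\frac\alpha\eps+\Phi\right)\log^{3/2}\frac{kp|I|}{\delta}\right).$$
\end{theorem}

The first step turns the simulator into a function that is accurate for all deletion sets at once.

\begin{lemma}\label{lem:dec}
Let $\AAA$ be a safe algorithm with error $a$ for a $p$-dimensional task. There is a deterministic function $\Dec$ such that for every $D$, with probability at least $9/10$ over $\sigma\leftarrow\AAA(D)$,
$$\error_{D\setminus Y}(\Dec(\sigma,Y))\le a\qquad\text{for all }Y\subseteq D\text{ with }|Y|\le k.$$
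\end{lemma}

\begin{proof}
Fix $Y$ with $|Y|\le k$, and let $\mathbf D$ be uniform over the finitely many datasets containing $Y$. Run $\AAA$ on $\mathbf D$ and delete $Y$ in increasing order of users. Let $\sigma$ be the initial release and $z$ the last answer. By Definition~\ref{def:safe}, a pair with the same joint law with $\mathbf D$ can be generated from an initial release alone. The data processing inequality for mutual information gives ${\rm I}(\mathbf D;\sigma,z)\le{\rm I}(\mathbf D;\sigma)$, and so ${\rm I}(\mathbf D;z\mid\sigma)=0$. Hence there is one kernel $\kappa_Y(\cdot\mid\sigma)$ that is the conditional law of $z$ given $\sigma$ for every $D\supseteq Y$. Let $\Dec(\sigma,Y)\in I^p$ be its coordinatewise lower median.

A box of probability greater than $1/2$ contains the coordinatewise median. So if $\error_{D\setminus Y}(\Dec(\sigma,Y))>a$, then given $\sigma$, deleting $Y$ makes $\AAA$ fail with probability at least $1/2$. An attacker who knows $D$ can inspect $\sigma$ and delete such a set $Y$ whenever one exists. Since $\AAA$ fails with probability at most $1/20$, one exists with probability at most $1/10$.
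\end{proof}

The function $\Dec(\sigma,\cdot)$ may be very sensitive, and we know nothing about its values on records outside $D$. But it is accurate on every {\em subset} of the deleted records, and this is all that the wrapper (T5) needs.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho=\alpha/\eps+\Phi$, $\tau=\lceil\rho\rceil$ and $T=\max\{1,\lfloor(\eps\rho)^2/p\rfloor\}$. Divide the times $0,\dots,k$ into $W=\lfloor k/(\tau T)\rfloor+1$ consecutive {\em windows} of length $\tau T$, the last possibly shorter. Since $k\le K(\rho)\le2(\eps\rho/\alpha)^2\tau T$ and $\eps\rho\ge\alpha$, we have $W\le3(\eps\rho/\alpha)^2$. Let $L=\Theta(\log k)$ be a large enough odd integer, and set
$$\eps_0=\frac{\eps}{\sqrt{16\,WL\ln(2/\delta)}},\qquad\eps_1=\frac{\eps}{\sqrt{32\,Tp\ln(2/\delta)}}.$$
Let $\AAA$ be an $(\eps_0,\delta_0)$-safe algorithm with error $a=\alpha/\eps_0$, and let $\Dec$ be as in Lemma~\ref{lem:dec}. In the window that starts at time $s$, proceed as follows.
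\begin{enumerate}
\item At time $s$, draw independent initial releases $\sigma_1,\dots,\sigma_L\leftarrow\AAA(D_s)$. Let $F(Y)$ be the coordinatewise median of $\Dec(\sigma_1,Y),\dots,\Dec(\sigma_L,Y)$. Publish $F(\emptyset)$.
\item At the times $t=s+\tau,\dots,s+(T-1)\tau$, let $Y=D_s\setminus D_t$. Apply (T5) to each of the $p$ coordinates of $F$ on input $Y$, with privacy parameter $\eps_1$ and $\beta=1/(40kp)$. Publish the resulting vector.
\item At all other times, repeat the last answer.
\end{enumerate}

{\em Privacy.} Fix adjacent inputs that differ in user $i$. Treat all the $\sigma$'s as published, so that each $F$ is determined by earlier outputs. At every time the two current datasets are neighbors, so each of the $WL$ calls in Step~1 is $(\eps_0,\delta_0)$-DP. The two sets $Y$ in Step~2 are also neighbors. They are {\em equal} unless user $i$ is deleted during that window in one of the two inputs. So at most $2Tp$ calls to the wrapper incur a privacy loss, and which calls these are is fixed by the inputs. We have $WL\eps_0^2+2Tp\,\eps_1^2=\eps^2/(8\ln(2/\delta))$, and $WL\delta_0\le\delta/2$ because $W\le k+1$. By (T4), the algorithm is $(\eps,\delta)$-fully private.

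{\em Accuracy.} Each call uses fresh randomness, so its guarantee holds given the history, even for adaptive requests. By Hoeffding's inequality and a union bound, with probability at least $39/40$, in every window most of the $L$ releases satisfy the conclusion of Lemma~\ref{lem:dec}. With probability at least $39/40$, all calls to the wrapper succeed. Assume both events.

A box that contains a majority of $L$ points contains their coordinatewise median. Hence $\error_{D_s\setminus Y'}(F(Y'))\le a$ for all $Y'\subseteq D_s$ with $|Y'|\le k$. Consider Step~2. By the sensitivity of the error, for every $Y'\subseteq Y$ with $|Y\setminus Y'|\le\lambda$, the point $F(Y')$ lies in the box $\{z:\error_{D_t}(z)\le a+\lambda\}$. By (T5), the published vector lies in this box too. Step~3 adds at most $\tau$ to the error.

It remains to bound the terms. We have $\tau\le2\rho$, and $a=O(\rho\sqrt{\log k\,\log(1/\delta)})$ by the bound on $W$. Step~2 is used only if $T>1$. In that case $\sqrt{Tp}\le\eps\rho$, and so $\lambda=O(\rho\log(kp|I|)\sqrt{\log(1/\delta)})$.
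\end{proof}

\begin{remark}\label{rem:general}
For an easy task with no box structure, take $T=1$ and $\rho=\alpha/\eps+(k\alpha^2/\eps^2)^{1/3}$. In each window, select one of the $L$ initial answers by the exponential mechanism with score $\error_{D_s}$. This is periodic recomputation, as in \citet{JRSS23}, and the same accounting gives error $\tilde O(\rho)$.
\end{remark}

\section{The separations}

We now choose parameters for the cohort statistic. Let $I$ be the set of multiples of $\eta\rho$ in $[-\rho,\rho]$. For $p\ge q$, pad $f$ with zeros to $p$ coordinates. The {\em cohort task} has $\eta=1/100$, answers in $I^p$, and
$$\error_D(z)=\max\{0,\;\|z-f(D)\|_\infty-7\eta\rho\}.$$
By Lemma~\ref{lem:sens}, this is a $p$-dimensional task. By Theorem~\ref{thm:safe}, with the answers rounded to $I^p$, it is $(\alpha,\delta_0)$-easy whenever the parameters are admissible. An answer of error at most $\rho/20$ is within $0.12\rho<\rho/8$ of $f(D)$, so Lemma~\ref{lem:reduce} applies to every algorithm with error $\rho/20$.

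\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all $k,p,\alpha,\delta_0$ and $\eps\in(0,1]$. Let $\rho=\Phi/(C\log^3(k/\delta_0))$, and suppose that $\rho\ge\alpha/\eps$. Then there is a $p$-dimensional $(\alpha,\delta_0)$-easy task, with $|I|=201$, for which no $(\eps,\frac1{100k})$-fully private algorithm has error $\rho/20$.
\end{theorem}

If $\rho<\alpha/\eps$, then Theorem~\ref{thm:upper} gives error $\tilde O(\alpha/\eps)$ and the overhead is polylogarithmic. Otherwise the two theorems match up to logarithmic factors. Setting $\alpha=\eps=1$ gives Theorem~\ref{thm:informal}.

\begin{proof}
Use the cohort task with $h=\lceil3\Lambda\rho\rceil$, so that $r=10^4h$. Let $d_0=\lceil(50\eps r)^2\rceil$ and
$$q=\min\{p,d_0\},\qquad T=\lceil d_0/q\rceil,\qquad n_0=\lceil h\sqrt d/\alpha\rceil,\qquad m=\lceil(100\eps h/\alpha)^2\rceil.$$
Then $d_0\le d\le2d_0$. Since $\eps h\ge\alpha\ge1$, we have $\sqrt d\ge10^4\alpha$, and so $n_0\ge r$. Also,
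$$m=O\big((\eps h/\alpha)^2\big),\qquad T=O\big(\max\{1,(\eps h)^2/p\}\big),\qquad n_0=O(\eps h^2/\alpha)=O(K(h)).$$
Hence $n=O(K(h))$. As $h\le(4C_0/C)\Phi$, we get $K(h)\le(4C_0/C)^3k$, and so $n\le k$ for large enough $C$. Finally, $d\le r^3\le k^3$. The parameters are therefore admissible, and the task is easy.

Suppose that a fully private algorithm has error $\rho/20$. Lemma~\ref{lem:reduce} gives a good estimator that is $(\eps,\frac1{100k})$-DP in every record. But $\sqrt{md}\ge100\eps h\sqrt d/\alpha\ge50\eps n_0$ and $\sqrt d\ge50\eps r$. This contradicts Lemma~\ref{lem:trace}(a).
\end{proof}

In the remaining statements, $\delta_0=k^{-c}$ for an arbitrary fixed $c>0$, and $k$ is sufficiently large. The next theorem applies to all algorithms, whether or not they are undeleted-safe.

\begin{theorem}\label{thm:expose}
There are a one-dimensional $(1,\delta_0)$-easy task, a fixed request sequence, and a number $a=\tilde\Omega(k^{1/6})$ with the following property. Suppose that an algorithm has error $a$, and that its transcript on this sequence is $(1,\frac1{100k})$-DP in the record of every user who is never deleted. Then there is a deleted user such that the answers published after her deletion are $(\eps',\frac1{100k})$-DP in her record only if $\eps'=\Omega(k^{1/6})$.
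\end{theorem}

\begin{proof}
Use the cohort task with $\alpha=p=q=1$ and
$$\rho=h/(3\Lambda),\qquad T=d=r^3,\qquad n_0=\lceil h\sqrt d\rceil,\qquad m=(100h)^2.$$
Then $n=O(h^6)$, so the parameters are admissible for some $h=\Theta(k^{1/6})$. Also $\sqrt{md}\ge50n_0$. Let $a=\rho/20$ and use the request sequence of Lemma~\ref{lem:reduce}, which never deletes the core. By that lemma and Lemma~\ref{lem:trace}(b), some deleted user has $\eps'\ge r/1152-\ln(100r)=\Omega(k^{1/6})$.
\end{proof}

\begin{theorem}\label{thm:abs}
There is a real-valued function $f$ of sensitivity at most $1$ such that the task $\error_D(z)=|z-f(D)|$ is $(8,\delta_0)$-easy, while every $(1,\frac1{100k})$-fully private algorithm has error $\tilde\Omega(k^{1/9})$.
\end{theorem}

\begin{proof}
Use the cohort statistic with an integer $\rho\ge100$, with $\alpha=q=1$, and with
$$\eta=1/\rho,\qquad h=\lceil3\Lambda\rho\rceil,\qquad T=d=(50r)^2,\qquad n_0=h\sqrt d,\qquad m=(50h)^2.$$
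Here $r=h\rho^2$, so $n=O(h^5\rho^4)=O(\Lambda^5\rho^9)$. The parameters are admissible for some $\rho=\Theta((k/\Lambda^5)^{1/9})$. Theorem~\ref{thm:safe}, with the answers rounded to integers, gives error at most $7+1/\eps_0\le8/\eps_0$. Since $\sqrt d=50r$ and $\sqrt{md}=50n_0$, Lemmas~\ref{lem:reduce} and~\ref{lem:trace}(a) rule out a fully private algorithm with error $\rho/8$.
\end{proof}

\paragraph{What remains open.} The tight task does not charge for deviations below $7\eta\rho$. For plain absolute error in one dimension, we only place the exponent between $1/9$ and $1/5$. We do not know a polynomial separation in one dimension for tasks that ignore user identifiers. Finally, the transformation of Theorem~\ref{thm:upper} is not computationally efficient, and its improvement over recomputation uses perfect simulation and accuracy under adaptive requests. The $k^{1/3}$ bound needs neither assumption.

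\appendix

\section{A separation without identifiers}\label{sec:anon}

A task is {\em symmetric} if its error depends only on the multiset of values in the dataset. Each record must now declare its own role, so an attacker can add false members to a cohort. We handle this with a private sample of the core's coordinates, which lets the decoder pick a suitable subset of the deleted records.

\begin{theorem}\label{thm:anon}
Let $\delta_0=k^{-c}$ for a fixed $c>0$, and let $k$ be sufficiently large. There is a symmetric $(1,\delta_0)$-easy task for which every $(1,\frac1{100k^2})$-fully private algorithm has error $\Omega(k^{1/3}/\log^3k)$.
\end{theorem}

By Remark~\ref{rem:general}, this is optimal up to logarithmic factors.

\begin{proof}
Let $\eta=1/200$, let $\Lambda$ be as in Section~\ref{sec:stat}, and set
$$r=h/\eta^2,\qquad m=(50h)^2,\qquad d=k^2,\qquad n_0=hk,\qquad\rho=h/\Lambda.$$
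Choose an integer $h=\Theta(k^{1/3})$ with $m(r+5h)\le k$, and let $n=n_0+m(r+5h)$. For $v\in\R^d$ write $\|v\|=\frac1d\sum_a|v_a|$.

{\em The task.} A record is a star, a core record $(0,x)$ with $x\in\{\pm1\}^{m\times d}$, or a record $(j,x)$ of type $j\in[m]$ with $x\in\{\pm1\}^d$. Let $c_j(D)$ be the sum of $x[j]/n_0$ over the core records, clipped to $[-1,1]^d$. A {\em $j$-candidate} is a set $S$ of at most $r$ records of type $j$, and $b(S)$ is the sum of their vectors divided by $r$. Let $\gap_j(D)$ be the minimum of $\|b(S)-c_j(D)\|$ over the $j$-candidates $S\subseteq D$. It has sensitivity at most $2/r$. We say that $D$ is {\em in stage $j$} if
\begin{itemize}
\item its number of stars is within $h$ of $5h(m-j)$,
\item it has at most $h$ records of type $j$, and
\item $\gap_{j'}(D)\le\eta$ for all $j'>j$.
\end{itemize}
A dataset is in at most one stage. An answer is a vector $z\in[-1,1]^d$ whose entries are multiples of $\eta$. It is {\em acceptable} for $D$ if $D$ is in no stage, or if $D$ is in stage $j$ and $\|z-c_j(D)\|\le1/10$. Let $\error_D(z)$ be the Hamming distance from $D$ to the nearest dataset for which $z$ is acceptable, capped at $\rho$. This is a symmetric task.

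{\em The task is easy.} For $\eps_0\le1/\rho$, a constant answer has error at most $1/\eps_0$. So it suffices to give a stateless algorithm with a $(1/\rho,\delta_0)$-DP summary and error $0$. The summary has four parts, which share the privacy budget equally.
\begin{enumerate}
\item The number of stars, with error at most $h$, by the Laplace mechanism.
\item The index $j^*$ at which (T2) stops on $\gap_m,\dots,\gap_2$, with threshold $3\eta$ and accuracy $\eta/2$. If it does not stop, $j^*=1$. Thus $\gap_j(D)\le4\eta$ for $j>j^*$, and $\gap_{j^*}(D)>2\eta$ if $j^*>1$.
\item The vector $c_{j^*}(D)$, with $\ell_\infty$ error at most $\eta$, by (T3).
\item A list $Q$ of $\lceil\Lambda r\rceil$ independent uniform coordinates, and the entries of every $c_j(D)$ on $Q$, with error at most $\eta$, by (T3).
\end{enumerate}
Since $m|Q|\le d$, the $\ell_2$-sensitivity in parts~3 and~4 is at most $2\sqrt d/n_0=2/(\Lambda\rho)$. This justifies the stated errors. There are at most $m(n+1)^r$ pairs $(j,S)$ with $S\subseteq D$ a $j$-candidate. By Hoeffding's inequality and a union bound, part~4 lets the decoder estimate $\|b(S)-c_j(D)\|$ within $2\eta$ for all of them. For large $C_0$, all these guarantees hold together with probability at least $19/20$.

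Assume that they hold. Let $Y\subseteq D$ with $|Y|\le k$, and suppose that $D'=D\setminus Y$ is in stage $j$, since otherwise any answer is acceptable. The decoder finds $j$ by subtracting the deleted stars from part~1 and rounding to a multiple of $5h$. The deletions move each $c_{j'}$ by at most $k/n_0\le\eta$. So $\gap_{j'}(D)\le\gap_{j'}(D')+\eta\le2\eta$ for all $j'>j$, which implies $j\ge j^*$.

If $j=j^*$, the decoder uses part~3. If $j>j^*$, some $j$-candidate $S\subseteq D$ has $\|b(S)-c_j(D)\|\le4\eta$. At most $h$ of its records remain, so $\|b(S\cap Y)-c_j(D)\|\le5\eta$. The decoder picks the $j$-candidate $\hat S\subseteq Y$ with the smallest estimated distance, and so $\|b(\hat S)-c_j(D)\|\le9\eta$. In both cases, after clipping and rounding, the answer is within $11\eta<1/10$ of $c_j(D')$.

{\em The lower bound.} Take the records of the experiment in Section~\ref{sec:attack}, together with $5hm$ stars. For $j=1,\dots,m$, delete cohort $j$ and then $5h$ stars, and let $\hat\theta[j]$ be the answer at that time. Except with probability $4md\,e^{-h/32}\le1/200$, all cohort and core averages are within $\eta/4$ of their means. On this event, every dataset within distance $\rho\le h$ of the current one is in stage $j$, because its later gaps are at most $\eta/2+2h/r\le\eta$. Its vector $c_j$ is also within $2\eta$ of $\theta[j]$. So an answer of error less than $\rho$ satisfies $\|\hat\theta[j]-\theta[j]\|\le1/10+2\eta\le1/8$.

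As in Lemma~\ref{lem:reduce}, an algorithm with error $\rho/2$ therefore yields a good estimator. We have $r\le n_0\le k^2$, $\sqrt{md}=50n_0$ and $\sqrt d=k\ge50r$. By Lemma~\ref{lem:trace}(a), this algorithm is not $(1,\frac1{100k^2})$-fully private.
\end{proof}

\end{document}
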